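# THREE SIGMOID NODES ARE HARD TO LEARN EVEN WITH $n^c$ NODES

Claude

*Autonomous unpublished manuscript*

## Abstract

The known NP-hardness results for training a small sigmoid network prescribe the architecture, and it has long been suggested that a learner who may add nodes and layers escapes them. We show that this is not so up to a fixed power of the number $n$ of inputs. For some $c>0$ it is NP-hard, under randomized reductions, to distinguish binary training sets that a 3-node sigmoid network classifies perfectly from those on which every sigmoid network with $n^c$ nodes has accuracy at most $\frac12+n^{-c}$. The larger network may have any depth, any connections and any real weights. Hence, unless $NP=RP$, neither back-propagation nor a constructive algorithm can be guaranteed to beat a constant output noticeably, in polynomial time, with a network of this size. The main tool replaces a sigmoid network with unrestricted weights by a short communication protocol.

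## 1 Introduction

A practitioner who fails to train a neural network usually tries a larger one. The complexity theory of back-propagation (Rumelhart et al., 1986) has mostly studied a different situation. In the loading problem of Judd (1990) the architecture is prescribed. Blum and Rivest (1992) proved loading NP-complete for three threshold nodes, and Baum (1991) pointed out that a real learner chooses its own architecture.

Šíma (1996) proved NP-hardness for three nodes with the standard sigmoid, under a condition on the output weights. He asked whether the condition can be dropped, and he named constructive learning, which changes the topology during training, as a possible way around his theorem. We study the question behind this suggestion. If three sigmoid nodes fit the data, can one efficiently find a network of moderate size that fits them at least a little?

Later work on sigmoid networks kept the size prescribed. It treats the squared error and approximate fitting, often with restrictions on the weights (Jones, 1997; Vu, 1998; Bartlett and Ben-David, 2002; Šíma, 2002; DasGupta and Hammer, 2005), and the exact complexity of loading general architectures (Hankala et al., 2023). For threshold nodes, Khot and Saket (2011) showed that an intersection of two halfspaces is hard to learn weakly by a function of any constant number of halfspaces. Cryptographic assumptions exclude all efficient hypotheses, but those results need target networks whose number of nodes grows with $n$ (Klivans and Sherstov, 2009; Daniely and Vardi, 2021).

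The difficulty with a large sigmoid network is that its nodes exchange real numbers of unlimited precision. Threshold and piecewise linear networks can be simulated by short communication protocols (Nisan, 1993; Vardi et al., 2021). Li et al. (2026) note that such methods have lacked a counterpart for the sigmoid.

We prove that data generated by three nodes are hard to fit, even slightly better than by guessing, with $n^c$ nodes. Nothing is assumed about the depth, the weights or the output margin. To our knowledge, NP-hardness was not previously known even when the learner is allowed an arbitrary constant number of sigmoid nodes. The special case in which the learner also has three nodes answers Šíma's question about the output weights, for randomized reductions.

Several ideas come from earlier work. Clauses are encoded by roots of unity as in Plaisted (1984). The curvature of the sigmoid is used for squaring as in DasGupta and Schnitger (1996). Lemma 4 is a rank gap for moment matrices; Guruswami et al. (2026) prove such gaps over finite fields, whereas we need a polynomial gap over the reals that survives small errors. Lemma 5, our main tool, is related to the Littlewood–Offord theorems of Fox et al. (2021). Its proof uses random sampling in the manner of Clarkson and Shor (1989) and Vitushkin's method of counting cubes (see Yomdin and Comte, 2004).

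Section 3 gives the reduction and derives the theorem from two lemmas, which are proved in Sections 4 and 5.

## 2 Training Problem for a Network of Free Architecture

A *network with $s$ nodes* maps an input $x\in\{0,1\}^n$ to the values

$$y_j=\sigma\Big(w_{j0}+\xi_j(x)+\sum_{i<j}w'_{ji}y_i\Big),\qquad \xi_j(x)=\sum_{i=1}^n w_{ji}x_i,\qquad j=1,\dots,s,$$

where $\sigma(t)=1/(1+e^{-t})$ and all weights are real. Setting weights to zero gives every feedforward architecture with at most $s$ nodes. In the *3-node network*, two hidden nodes read only the inputs, and the output node reads only the hidden nodes.

The *answer* $h(x)$ is $1$ if $y_s\ge\frac12$ and $0$ otherwise. A training set $T$ is a list of examples $(x,d)\in\{0,1\}^n\times\{0,1\}$. The *accuracy* of the network is the fraction of examples with $h(x)=d$. A network with accuracy $1$ is *consistent* with $T$.

Regard $\xi=(\xi_1,\dots,\xi_s)$ as a free variable in $\mathbb R^s$, and let $\Phi(\xi)$ be the argument of $\sigma$ in the last node. After a slight increase of $w_{s0}$, we have $\Phi(\xi(x))\neq0$ for all binary $x$, and $h(x)=1$ exactly when $\Phi(\xi(x))>0$. The *decision surface* $Z=\{\Phi=0\}$ is the graph of an analytic function of $\xi_1,\dots,\xi_{s-1}$.

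We need two known facts. Analytic functions $f_1,\dots,f_r$ on $\mathbb R^q$ form a Pfaffian chain of degree $\alpha$ if each partial derivative of $f_j$ is a polynomial of degree at most $\alpha$ in the coordinates and $f_1,\dots,f_j$. A system of equations of degree at most two in the coordinates and such a chain defines a set with at most $2^{r(r-1)/2}O(q\alpha)^{q+r}$ connected components (Khovanskii, 1991; Gabrielov and Vorobjov, 2004).

Since $\sigma'=\sigma(1-\sigma)$, the nodes of $s$ translated copies of a network form a chain with $r\le s^2$ and $\alpha\le2s$. A closed ball can be described with one slack variable, and components of analytic sets are path connected. This gives the first fact.

**(F1)** There is $D=2^{O(s^4)}$ such that the following sets have at most $D$ path components: the intersection of $Z$ with an affine subspace, and the intersection of a closed ball with at most $s$ translates of $Z$.

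Sigmoid networks with $s$ nodes and $w$ weights have VC dimension $O(w^2s^2)$ (Karpinski and Macintyre, 1997). Uniform convergence (Vapnik and Chervonenkis, 1971) gives the second fact.

**(F2)** Let $T$ consist of $\mathrm{poly}(n,s)$ independent examples from any distribution. With probability at least $0.99$, every network with $s$ nodes has accuracy on $T$ within $1/(2s)$ of its accuracy on the distribution.

## 3 Training a Larger Sigmoid Network Is Hard

We reduce from 3SAT with three distinct variables in each clause.

**Theorem 1** *There is a randomized algorithm which, given a 3CNF formula $\varphi$ and an integer $s$, produces a binary training set $T$ in time polynomial in $|\varphi|$ and $s$. With probability at least $0.9$:*

*(a) if $\varphi$ is satisfiable, some 3-node network is consistent with $T$;*

*(b) if $\varphi$ is unsatisfiable, every network with $s$ nodes has accuracy at most $\frac12+\frac1s$ on $T$.*

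*In particular, for some $c>0$ it is NP-hard under randomized reductions to distinguish training sets consistent with a 3-node network from those on which every network with at most $n^c$ nodes has accuracy at most $\frac12+n^{-c}$.*

**Proof:** Increasing $s$ only strengthens (b), so we assume that $s\ge|\varphi|$ and that $s$ is sufficiently large. Then $n\le s^{1/c}$ for a constant $c$, which gives the last assertion. We use the parameters

$$p=s^2,\quad k=2s^8,\quad \ell=pk,\quad L=2(k+1)s\ell,\quad \Lambda=s^{100},$$

$$b=\Lambda^2,\quad \varepsilon=2^{-b},\quad \tau_0=\varepsilon\Lambda^5,\quad B=3b,\quad \eta=\frac1{100sB},\quad R=\lceil4s^4/\eta^2\rceil .$$

One random example is constructed in three stages.

*Clauses become polynomials.* Give the $i$-th variable the $i$-th prime $p_i\le p$, and let $N$ be the product of these primes. For a clause $C$, let $a_C$ be the product of the primes of the variables outside $C$. Write $Y_i=\omega^{N/p_i}$, and define the polynomial $P_C(y)=\sum_iP_{C,i}y^i$ by

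$$P_C(\omega^{a_C})=\prod_{i\text{ positive in }C}(Y_i-1)\prod_{i\text{ negated in }C}(1+Y_i+\dots+Y_i^{p_i-1}).\tag{1}$$

Its degree is at most $3p^3\le\ell$, and the absolute values of its coefficients sum to at most $p^3$.

For example, take four variables and a clause in which the first and third are positive and the second is negated. Then $N=210$, $a_C=7$ and $P_C(y)=(y^{15}-1)(1+y^{10}+y^{20})(y^6-1)$.

For each clause, fix a *chain* of integers that leads from $1$ to $a_C$ by multiplying in one prime at a time. Let $A$ be the union of the chains, and put

$$E=\{j+ai : a\in A,\ 0\le i,j\le2L\},\qquad F=\{|a\pm a'| : a,a'\in E\}.$$

These integers have polynomially many digits, and $m=|E|+|F|=O(s^{80})$.

*A real vector.* With independent standard Gaussians $g_a$ and $g_{C,j}$, form the cosine polynomials

$$g(\vartheta)=\sum_{a\in E}g_a\cos a\vartheta,\qquad q(\vartheta)=g(\vartheta)^2+\sum_C\sum_{j=0}^Lg_{C,j}\sum_iP_{C,i}\cos(j+a_Ci)\vartheta .$$

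Let $z^*\in\mathbb R^E\times\mathbb R^F=\mathbb R^m$ list the cosine coefficients of $g$ and $q$. Let $e_0$ be the unit vector of the constant term of $q$, and let $g'$ be an independent standard Gaussian vector in $\mathbb R^m$. Put

$$z_\tau=z^*+\varepsilon g'+\tau e_0 .$$

The label $d$ is a fair coin. We take $z=z_{\tau_0}$ if $d=1$, and $z=z_{-\tau_0}$ if $d=0$.

Next we split $z$ into two *shares* in $\{0,\dots,2^B-1\}^m$. For $u$ uniform in $[0,1)^m$ put, coordinatewise,

$$v_1=\lfloor\varepsilon^{-2}u\rfloor,\qquad v_2=\lfloor\varepsilon^{-2}(z-u+\Lambda^5)\rfloor .$$

If $z-u\notin(-\Lambda^5,\Lambda^5)^m$, put $v_2=0$ instead. This exception does not occur when all Gaussians are at most $\Lambda$ in absolute value, which fails with probability less than $2^{-\Lambda}$.

*A binary word.* The input consists of $20s(R+2)^2$ *registers* of $3mB$ bits each. A register holds three vectors from $\{0,\dots,2^B-1\}^m$ in binary. The word $[v,v',v'']_r$ has $v,v',v''$ in register $r$ and zeros elsewhere. Let $\mathrm{val}(x)$ be the sum of $v-v'-v''$ over all registers. It is a linear function of the bits of $x$.

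Write $v^{(j)}=\lfloor v/2^j\rfloor$. The $3B$ *dummy words* of a pair $(v,r)$ are, for $0\le j<B$,

$$o_{j1}=[v^{(j)},v^{(j+1)},v^{(j+1)}]_r,\quad o_{j2}=[v^{(j+1)},v^{(j+1)},0]_r,\quad o_{j3}=[v^{(j+1)},0,v^{(j+1)}]_r .$$

Each of them has $\mathrm{val}$ in $\{0,1\}^m$. As vectors in $\mathbb R^n$ they satisfy $o_{j1}-o_{j2}-o_{j3}=[v^{(j)},0,0]_r-2[v^{(j+1)},0,0]_r$, and therefore

$$[v,0,0]_r=\sum_{j<B}2^j(o_{j1}-o_{j2}-o_{j3}).\tag{2}$$

To draw a *random dummy word*, generate a fresh pair of shares with its own label. Then choose uniformly one of the two shares, a register, and one of the resulting $3B$ dummy words. The example is $(x,d)$, where

$$x=[v_1,0,0]_{r_1}+[v_2,0,0]_{r_2}+(\text{a sum of $R$ independent random dummy words}).\tag{3}$$

Here $r_1,r_2$ are uniform, and we condition on all $R+2$ registers being distinct.

The set $T$ consists of as many independent examples as (F2) requires. The algorithm generates the Gaussians and $u$ to precision $2^{-10b}$. As $u$ is uniform, this changes the rounded shares only with exponentially small probability. The running time is polynomial.

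Suppose first that $\varphi$ is satisfiable. Let $N'$ be the product of the primes of the true variables, and put $\vartheta=2\pi N'/N$ and $\omega=e^{\mathrm i\vartheta}$. Then $Y_i=1$ for a true variable, and $Y_i$ is a primitive $p_i$-th root of unity for a false one. So (1) vanishes for every clause. Taking real parts of $\omega^jP_C(\omega^{a_C})=0$ gives $q(\vartheta)=g(\vartheta)^2$.

Evaluation at $\vartheta$ defines linear forms $W,V$ on $\mathbb R^m$, with coefficients in $[-1,1]$, such that $W(z^*)=g(\vartheta)$ and $V(z^*)=q(\vartheta)$. Thus $V-W^2=\tau$ at the point $z^*+\tau e_0$.

Assume that all Gaussians used for $T$ are at most $\Lambda$ in absolute value. The vector $z'=\varepsilon^2\mathrm{val}(x)-\Lambda^5$ is an affine function of $x$, and $\|z'-z\|_\infty\le\varepsilon^2(R+2)\le\varepsilon$. Hence $z'$ differs from $z^*\pm\tau_0e_0$ by at most $2\varepsilon\Lambda$ in each coordinate. This changes $W$ and $V$ by at most $2\varepsilon\Lambda^2$. Since $|W(z^*)|\le\Lambda^2$, it changes $V-W^2$ by at most $10\varepsilon\Lambda^4<\tau_0$. So $V(z')-W(z')^2$ is positive when $d=1$ and negative when $d=0$.

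Put $\kappa=-\sigma''(1)/(2\sigma'(1))>0$. Taylor's formula gives

$$\sigma(1+\lambda W+\lambda^2\kappa V)+\sigma(1-\lambda W+\lambda^2\kappa V)-2\sigma(1)=\lambda^2|\sigma''(1)|(V-W^2)+O(\lambda^3).\tag{4}$$

For small $\lambda>0$ the left side, evaluated at $z'$, is the argument of the output node of a 3-node network consistent with $T$. This proves (a).

For the converse, define the *advantage* of a random variable $\psi$ as $\mathbb E[\psi\mid d=1]-\mathbb E[\psi\mid d=0]$. A *$Q$-test* is a variable $\psi(\mu_1(v_1),\mu_2(v_2))\in[0,1]$ in which each of the *messages* $\mu_1,\mu_2$ takes at most $Q$ values. The three functions are otherwise arbitrary.

**Lemma 1** *If $\varphi$ is unsatisfiable and $\log_2Q\le kb/20$, every $Q$-test has advantage at most $1/(2s)$.*

**Lemma 2** *For every network with $s$ nodes there is a $Q$-test, with $\log_2Q=O(s^7b\log s)$, whose advantage is at least that of $h(x)$ minus $1/(2s)$.*

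Let $\varphi$ be unsatisfiable. Since $k=2s^8$, the two lemmas show that every network with $s$ nodes has advantage at most $1/s$. Its accuracy on the distribution is then at most $\frac12+\frac1{2s}$, and (F2) gives (b). □

**Corollary 1** *Deciding whether a 3-node sigmoid network is consistent with a binary training set is NP-hard under randomized reductions, with no condition on the output node. The same holds for one hidden layer with any fixed number of nodes greater than one.*

**Proof:** Such an architecture is consistent with $T$ in case (a) and is not in case (b). □

Back-propagation minimizes the mean of $(y_s-d)^2$ over $T$. The constant output $\frac12$ has error $\frac14$. In case (a), three nodes come arbitrarily close to error $0$ by scaling the output weights.

**Corollary 2** *Unless $NP=RP$, no randomized polynomial-time algorithm finds, for every training set consistent with a 3-node network, a network with rational weights, at most $n^c$ nodes and mean squared error below $\frac14-2n^{-c}$.*

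**Proof:** We have $(y_s-d)^2\ge\frac14-2(y_s-\frac12)(d-\frac12)$ and $y_s-\frac12=\int_0^1(\mathbf 1[y_s\ge t]-\frac12)\,dt$. Each $\mathbf 1[y_s\ge t]$ is the answer of a network with a changed output bias. The mean of $2(\mathbf 1[y_s\ge t]-\frac12)(d-\frac12)$ is the accuracy of that network minus $\frac12$. In case (b) the error is therefore at least $\frac14-n^{-c}$.

The error of a network with rational weights can be computed to any inverse polynomial precision in polynomial time. So the algorithm would put 3SAT in $BPP$, and this implies $NP=RP$. □

## 4 Short Messages Do Not Reveal the Label

In this section we prove Lemma 1. A test with short messages can only exploit large Fourier coefficients of the distribution of $z$. A large coefficient that is sensitive to the label yields approximate linear recurrences, and these yield a satisfying assignment.

Let $S$ be the shift, $(Sf)(i)=f(i+1)$. Call a polynomial *normalized* if it is a product of factors $(y-\omega)/\max(1,|\omega|)$ and a constant of modulus one. The first step shows that an approximate solution of a recurrence which starts small stays small for a while.

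**Lemma 3** *Let $P$ be normalized of degree at most $k$, and let $0<\delta\le1$. Suppose that $f:\mathbb N\to\mathbb C$ satisfies $|f|\le1$, $|f(i)|\le\delta$ for $i<k$, and $|P(S)f(i)|\le\delta$ for $i<L$. Then $|f(i)|\le(2L+2)^k\delta^{1-i/L}$ for $0\le i\le L$.*

**Proof:** Let $\omega_1,\dots,\omega_{k'}$ be the roots of $P$. Put $f_0=f$ and $f_r=(S-\omega_r)f_{r-1}/\max(1,|\omega_r|)$. Let $\Omega=\delta^{-1/L}$, $u_r(i)=|f_r(i)|/(\delta\Omega^i)$ and $U_r=\max_{i\le L}u_r(i)$. The hypotheses give $u_r(L)\le2^k$ for all $r$, $u_r(0)\le2^k$ for $r<k'$, and $U_{k'}\le2^k$.

If $|\omega_r|\le\Omega$, solving forwards gives $u_{r-1}(i+1)\le u_{r-1}(i)+U_r$. Otherwise, solving backwards gives $u_{r-1}(i)\le u_{r-1}(i+1)+U_r$. In both cases $U_{r-1}\le2^k+LU_r$. Hence $U_0\le2^k(L+1)^k$. □

For $f:F\to\mathbb R$, let $M_f$ be the symmetric matrix with entries $\frac12(f(a+a')+f(|a-a'|))$, where $a,a'\in E$.

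**Lemma 4** *Let $\varphi$ be unsatisfiable, $|f|\le1$ and $|f(0)|\ge\gamma>0$. Then $M_f$ has more than $k/2$ eigenvalues of modulus at least $(\gamma/2)^\Lambda$, or $|\sum_iP_{C,i}f(j+a_Ci)|\ge(\gamma/2)^\Lambda$ for some clause $C$ and some $0\le j\le L$.*

**Proof:** Suppose that neither holds, and extend $f$ by zero outside $F$. Put

$$\Gamma=p(2L+2)^k,\qquad \beta=\gamma\big(4\ell p^3(8p)^3\Gamma^s\big)^{-2},\qquad \delta_0=2^k(\gamma/2)^\Lambda .$$

By the choice of $\Lambda$ we have $\delta_0<\gamma\beta^k$.

*Recurrences.* Let $a\in A$. Some unit vector $(c_r)$ supported on $\{ar:0\le r\le k/2\}$ is orthogonal to the eigenvectors of all the large eigenvalues. Its image under $M_f$ has norm at most $(\gamma/2)^\Lambda$.

The coefficients of $\frac12\sum_rc_r(y^{k/2+r}+y^{k/2-r})$ have absolute sum at least $1$. Those of a normalized polynomial of degree at most $k$ have absolute sum at most $2^k$. So this polynomial equals a normalized polynomial $Q_a$ times a number at least $2^{-k}$. Reading row $j+a(i+k/2)$ of $M_f$, we obtain

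$$|Q_a(S^a)f(j+ai)|\le\delta_0\qquad(0\le i,j\le L).\tag{5}$$

*Isolating one root.* Let $\omega_1,\dots,\omega_{k'}$ be the roots of $Q_1$. Put $f_0=f$ and $f_r=(S-\omega_r)f_{r-1}/(2\max(1,|\omega_r|))$. Take the largest $r$ for which $|f_r(j)|\ge\gamma\beta^r$ at some $j\le r\ell$. The index $0$ has this property, and by (5) the index $k'$ does not. Put

$$\tilde f=S^jf_r,\qquad\omega=\omega_{r+1},\qquad\mu=\gamma\beta^r,\qquad\delta=\beta\mu .$$

Then $|\tilde f(0)|\ge\mu$ and $\delta\ge\max(\delta_0,\beta^{k+1})$. Moreover, $\tilde f$ is a combination of the shifts $S^{j'}f$, $j'\le L$, whose coefficients have absolute sum at most $1$. For $a\in A$ define

$$h_a(i)=\frac{\tilde f(ai+a)-\omega^a\tilde f(ai)}{2\max(1,|\omega|^a)} .$$

We have $|h_a|\le1$, and (5) gives $|Q_a(S)h_a(i)|\le\delta$ for $i<L$.

*Following a chain.* We claim that if $a$ is reached after $t$ steps of a chain, then

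$$|h_a(i)|\le\Gamma^t\delta^{1-t\ell/L}\qquad(i<\ell).\tag{6}$$

For $t=0$ this follows from the maximality of $r$, because $h_1(i)=f_{r+1}(j+i)$. Suppose that (6) holds for $a$ and that the next member is $p'a$, with $p'\le p$. By telescoping, $h_{p'a}(i)$ is a combination of $h_a(p'i),\dots,h_a(p'i+p'-1)$ with coefficients of modulus at most $1$. Hence

$$|h_{p'a}(i)|\le\min\big(1,\ p\Gamma^t\delta^{1-t\ell/L}\big)\qquad(i<k).$$

Lemma 3, applied with this bound and the polynomial $Q_{p'a}$, gives (6) for $t+1$.

A chain has at most $s$ steps, and $\delta^{-s\ell/L}\le\beta^{-1/2}$. So $|h_{a_C}(i)|\le\Gamma^s\beta^{1/2}\mu$ for $i<\ell$. With $\alpha=\omega^{a_C}$ and $\bar\alpha=\max(1,|\alpha|)$, this implies

$$|\tilde f(a_Ci)-\alpha^i\tilde f(0)|\le2\ell\bar\alpha^i\Gamma^s\beta^{1/2}\mu\qquad(i\le\ell).$$

Our supposition also gives $|\sum_iP_{C,i}\tilde f(a_Ci)|\le\delta$. Combining the two bounds and dividing by $|\tilde f(0)|$, we get for every clause

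$$|P_C(\alpha)|\le3\ell p^3\Gamma^s\beta^{1/2}\,\bar\alpha^{\deg P_C}<(8p)^{-3}\bar\alpha^{\deg P_C}.\tag{7}$$

*The assignment.* Declare variable $i$ true if $Y_i=\omega^{N/p_i}$ is within $1/(4p)$ of $1$. Some clause $C$ is false under this assignment. For each of its positive literals, $|Y_i-1|\ge\max(1,|Y_i|)/(8p)$. For each of its negated literals, all of $1,Y_i,\dots,Y_i^{p_i-1}$ are within $\frac13$ of $1$, so their sum has modulus at least $\frac43\ge\max(1,|Y_i|)^{p_i-1}$. Multiplying the three factors of (1) contradicts (7). □

**Proof of Lemma 1:** Let $\chi(\theta)=\mathbb E\,e^{\mathrm i\langle\theta,z_0\rangle}$, $\theta_0=\langle\theta,e_0\rangle$ and $\Omega=1/(20s\tau_0)$. We first show that

$$|\chi(\theta)|\le2^{-kb/8}\qquad\text{whenever }|\theta_0|>\Omega.\tag{8}$$

Put $\Theta=b/\varepsilon$. If $\|\theta\|>\Theta$, the noise $\varepsilon g'$ contributes a factor at most $e^{-b^2/2}$, which suffices. Otherwise write $\theta=(\theta',\Theta f)$ with $f\in\mathbb R^F$. Then

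$$\langle\theta,z^*\rangle=\sum_a\theta'_ag_a+\Theta\sum_{a,a'}M_f(a,a')g_ag_{a'}+\Theta\sum_{C,j}g_{C,j}\sum_iP_{C,i}f(j+a_Ci).$$

Lemma 4 applies with $\gamma=\Omega/\Theta=1/(20s\Lambda^7)$, and $\Theta(\gamma/2)^\Lambda\ge2^{b/2}$. In its second case, one Gaussian $g_{C,j}$ contributes a factor at most $\exp(-2^{b-1})$. In its first case, diagonalize $\Theta M_f$. For a standard Gaussian $g$ and real $\lambda,\lambda'$ we have $|\mathbb E\,e^{\mathrm i(\lambda g^2+\lambda'g)}|\le(1+4\lambda^2)^{-1/4}$. So more than $k/2$ eigenvalues each contribute a factor at most $2^{-b/4}$. This proves (8).

Now take a $Q$-test, and replace its value by $0$ when $z-u\notin(-\Lambda^5,\Lambda^5)^m$. This changes its advantage by at most $2^{1-\Lambda}$. For fixed $z$, its average over $u$ is

$$\bar\psi(z)=\sum_{i,j\le Q}\psi(i,j)\,(\mathbf 1_{I_i}*\mathbf 1_{J_j})(z),$$

where the sets $I_i\subseteq[0,1)^m$ and $J_j\subseteq(-\Lambda^5,\Lambda^5)^m$ are determined by the messages. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\bar\psi(z)=\int\hat\psi(\theta)e^{\mathrm i\langle\theta,z\rangle}d\theta$ with

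$$\int|\hat\psi|\le Q^2(2\Lambda^5)^{m/2}\le2^{kb/10+b}.$$

Consider $\Psi(\tau)=\mathbb E\,\bar\psi(z_\tau)=\int\hat\psi(\theta)\chi(\theta)e^{\mathrm i\tau\theta_0}d\theta$, which lies in $[0,1]$ for all real $\tau$. By (8), the part of the integral with $|\theta_0|>\Omega$ has modulus at most $2^{-b}$. The remaining part is therefore bounded by $2$, and its frequencies lie in $[-\Omega,\Omega]$. By Bernstein's inequality its derivative is bounded by $2\Omega$. Hence the advantage of the original test is at most

$$4\tau_0\Omega+2^{1-b}+2^{1-\Lambda}\le\frac1{2s}.\qquad\square$$

## 5 Sending Messages Instead of Evaluating the Network

In this section we prove Lemma 2. The network sees $x$ only through $\xi(x)\in\mathbb R^s$, but one real number can encode all of $x$. We show that the dummy words limit the precision which the network can use. There is a scale at which a dummy word has a short description, and a little below this scale the average answer hardly changes.

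**Lemma 5** *Let $0<\eta\le\frac12$ and $R=\lceil4s^4/\eta^2\rceil$. There is $t=O(s^7\log(1/\eta))$ with the following property. Let $\Phi$ belong to a network with $s$ nodes, and let $\mathcal S\subset\mathbb R^s$ be finite. Let $X_1,\dots,X_R$ be independent copies of a random vector $X\in\mathbb R^s$ with finitely many values, and let $\zeta$ be independent of them and uniform on a cube. Put*

$$G(a)=\Pr[\Phi(a+\zeta+X_1+\dots+X_R)>0].$$

*Then there are a convex body $K=-K$ and a set $\mathcal P$ of at most $2^t$ points such that*

*(i) $\Pr[X\in\mathcal P+K]\ge1-\eta$;*

*(ii) $|G(a)-G(a')|\le\eta$ whenever $a,a'\in\mathcal S$ and $a-a'\in2^{-t}K$.*

**Proof:** Put $M=s^2/\eta$. In Step 4 we choose a number $\rho=2^{-O(s^4\log(1/\eta))}$ that depends only on $s$ and $\eta$. Given $\rho$, put

$$J=\lceil(3s/\rho)^s\rceil,\qquad\delta=\frac{\eta}{4s(RJ)^s},\qquad H=\lceil3(s+1)/\delta\rceil .$$

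Let $t$ be the least integer with $2^t\ge\max(D(H+1)^s,s/\rho)$. It has the stated size.

*Step 1: paths that rarely cross the decision surface.* Fix a closed ball $\mathcal B$ containing the values of $X$. A *routing* assigns to each value $x$ of $X$ a path $\gamma_x$ in $\mathcal B$ starting at $x$, so that the paths end in at most $2^t$ distinct points. Let $a$ be a random vector with finitely many values, independent of $X$ and $\zeta$. We claim that for some routing, $a+\zeta+\gamma_X$ meets $Z$ with probability at most $\delta/3$.

Call $Z-a-\zeta$ a random *wall*. A given point lies on it with probability zero. Almost surely, $s+1$ independent walls have no common point. Indeed, the tuples of shifts for which they do form a smooth image of $Z^{s+1}\times\mathbb R^s$. This manifold has dimension $s(s+1)-1$, so its image in $\mathbb R^{s(s+1)}$ is a null set.

Draw $s+1$ batches of $H$ independent walls. For each set $I$ of walls that arises below, mark one point in each path component of $\mathcal B\cap\bigcap I$. Each value $x$ starts with $I=\emptyset$ and moves in rounds. In round $j$ it follows a route inside $\mathcal B\cap\bigcap I$ towards the marked point of its component. If the route meets a wall of batch $j$, it stops at the first such point, adds that wall to $I$, and begins the next round. Otherwise it ends at the marked point.

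No walk is stopped in round $s+1$. At most $(H+1)^s$ sets $I$ arise, so by (F1) there are at most $D(H+1)^s$ endpoints.

The route planned for round $j$ does not depend on batch $j$. Apart from an event of probability zero, a fresh wall meets the part actually travelled only if it meets the route strictly before all $H$ walls of that batch. By symmetry this has probability at most $1/(H+1)$. Fix the batches one after another, each no worse than average and outside the exceptional null set. The total probability is at most $(s+1)/(H+1)\le\delta/3$, as claimed.

*Step 2: one random path for all shifts.* Let $\mathcal B'$ be a ball containing every sum of a point of $\mathcal S$ and $R-1$ points within distance $1$ of $\mathcal B$. For a fixed routing, the crossing probability is a Lipschitz function of $a$, with a constant that depends only on the cube of $\zeta$. Apply the minimax theorem to Step 1 on a sufficiently fine finite net of $\mathcal B'$. This gives a finite mixture of routings whose crossing probability is at most $2\delta/3$ for every $a\in\mathcal B'$.

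Begin each path with a loop that runs from $x$ to $x+\iota e_i$ and back, for each coordinate vector $e_i$. Since $Z$ is a closed null set, the volume of its $\iota$-neighbourhood within any bounded region tends to zero with $\iota$. For small $\iota>0$ we obtain a random path $\gamma$, with finitely many values and starting point distributed as $X$, such that

$$\Pr[a+\zeta+\gamma\text{ meets }Z]\le\delta\qquad\text{for all }a\in\mathcal B'.\tag{9}$$

*Step 3: the scale.* Let $\tilde\gamma$ be $\gamma$ translated to start at $0$, and let $K_0$ be the convex hull of the points $\pm\iota e_i$. For a symmetric convex body $K\supseteq K_0$, let $\gamma^K$ be the longest initial part of $\tilde\gamma$ that lies in $K$. Consider the map

$$K\longmapsto M\cdot\mathbb E\,\mathrm{conv}(\gamma^K\cup-\gamma^K),$$

where the expectation is a finite Minkowski combination. The map preserves inclusion. Its values contain $K_0$ and lie in a fixed ball. The symmetric convex bodies between $K_0$ and that ball form a complete lattice, so the Knaster–Tarski theorem gives a fixed point $K$.

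By John's theorem we can choose linear coordinates in which $K$ contains the unit ball and lies in the ball of radius $s$. We use these coordinates from now on. Comparing support functions in the fixed point equation gives, for every unit vector $\theta$,

$$\frac1M\le\mathbb E\max_{y\in\gamma^K}|\langle\theta,y\rangle|\le\frac sM.\tag{10}$$

If $\tilde\gamma\not\subseteq K$, then $\gamma^K$ reaches the boundary of $K$, where the absolute values of the coordinates sum to at least $1$. By (10) and Markov's inequality, this has probability at most $s^2/M=\eta$. So for some routing of the mixture, $\tilde\gamma\subseteq K$ with probability at least $1-\eta$. Taking its endpoints as $\mathcal P$ proves (i).

The maximum in (10) never exceeds $s$. The lower bound in (10) therefore gives

$$\Pr\Big[\max_{y\in\gamma^K}|\langle\theta,y\rangle|\ge\frac1{2M}\Big]\ge\frac1{2Ms}.\tag{11}$$

*Step 4: a sum of paths cannot stay near the surface.* Take independent copies $\gamma_1,\dots,\gamma_R$ of $\gamma$, starting at $X_1,\dots,X_R$, and inspect them in order. Keep a path, together with a point of $\gamma_i^K$, if that point is at distance at least $1/(2M)$ from the span of the points kept so far. By (11), the expected number of trials needed to keep $s$ paths is at most $2Ms^2$. So $R$ trials suffice with probability at least $1-\eta/2$.

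The kept points $u_1,\dots,u_s$ have determinant at least $(2M)^{-s}$ in absolute value. Let $\Sigma$ be the Minkowski sum of the $s$ kept paths $\gamma_i^K$. It lies in the ball of radius $s^2$, and we claim that

$$\mathrm{vol}\,\Sigma\ge(2M)^{-s}.\tag{12}$$

Parametrize the $j$-th kept path from $0$ to $u_j$ by $c_j:[0,1]\to\mathbb R^s$, and extend it by $c_j(\tau+1)=c_j(\tau)+u_j$. The continuous map $(\tau_j)\mapsto\sum_jc_j(\tau_j)$ stays at bounded distance from a linear isomorphism. By Brouwer's theorem it is onto $\mathbb R^s$. Hence the translates of $\Sigma$ by the lattice generated by $u_1,\dots,u_s$ cover $\mathbb R^s$, which proves (12).

Now put $\rho'=(s+1)\rho\le1$. We bound the volume of the points, in any ball of radius $s^2$, that are within $\rho'$ of $Z$. Cover the concentric ball of radius $s^2+1$ by a grid of $\nu^s$ closed cubes of side $\rho'$, with $\nu=O(s^2/\rho')$ and no vertex on $Z$.

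If a cube meets $Z$, take a face of least dimension that meets $Z$. Its relative interior contains an entire component of the intersection of $Z$ with its affine hull. There are at most $2^s(\nu+1)^{s-1}$ such hulls of positive dimension, and each face belongs to at most $2^s$ cubes. By (F1), at most $4^sD(\nu+1)^{s-1}$ cubes meet $Z$. Together with their neighbours they have volume at most $D\cdot O(s^2)^s\rho'$.

We choose $\rho$ so that this bound is less than $(2M)^{-s}$. By (12), every translate of $\Sigma$ then contains a point at distance more than $(s+1)\rho$ from $Z$.

*Step 5: sliding the summands.* On each $\gamma_i^K$ choose a list of $J$ points, depending only on $\gamma_i$, such that every point of $\gamma_i^K$ is within $\rho$ of a listed point. Let $a,a'$ be as in (ii), so that $\|a-a'\|\le\rho$.

A *plan* names $s$ distinct paths and one position in the list of each. There are at most $(RJ)^s$ plans. To carry out a plan, start from $a+\zeta+\sum_iX_i$. Slide the named summands, one at a time, along their paths until their displacements are the named points.

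While one summand slides, the sum of $a$ and the other summands lies in $\mathcal B'$, and it is independent of $\zeta$ and of the sliding path. By (9), this slide meets $Z$ with probability at most $\delta$. The same holds with $a'$ in place of $a$. So, except with probability $2s(RJ)^s\delta=\eta/2$, no plan meets $Z$ from either starting point.

Suppose that this holds and that $s$ paths were kept in Step 4. The set $a+\zeta+\sum_iX_i+\Sigma$ has a point farther than $(s+1)\rho$ from $Z$. Rounding its $s$ displacements to listed points gives a plan that ends farther than $\rho$ from $Z$. The same plan started from $a'$ ends within $\rho$ of that point, and hence on the same side of $Z$.

Neither motion meets $Z$, so $\Phi$ has the same sign at the two starting points. This happens with probability at least $1-\eta$, which proves (ii). □

**Proof of Lemma 2:** Let $\zeta$ be uniform on a cube centred at $0$, so small that adding it does not change the sign of $\Phi$ at any point $\xi(x)$, $x\in\{0,1\}^n$. Let $X$ be the image under $\xi$ of a random dummy word. Let $\mathcal S$ be the set of possible values of

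$$a=\xi([v_1,0,0]_{r_1})+\xi([v_2,0,0]_{r_2}),$$

and apply Lemma 5.

The registers in (3) are chosen independently of $d$. Before conditioning, two of them coincide with probability at most $1/(40s)$. Hence the advantages of $h(x)$ and $G(a)$ differ by at most $1/(20s)$.

Call $(v,r)$ *good* if $\xi$ maps all of its $3B$ dummy words into $\mathcal P+K$. A random dummy word is distributed as a uniform choice among the $6B$ dummy words of $(v_1,r_1)$ and $(v_2,r_2)$. By (i), both pairs are good except with probability $6B\eta$.

For a good pair, (2) shows that $\xi([v,0,0]_r)$ lies in one of at most $2^{3Bt}$ fixed translates of $3\cdot2^BK$. A body $\lambda K$ can be covered by $(1+2\lambda)^s$ translates of $K$. So all these points are covered by at most

$$2^{3Bt+s(B+t+5)}=2^{O(s^7b\log s)}$$

translates of $2^{-t-2}K$. The message of a good pair is the index of a translate containing its point. All other pairs send one special symbol.

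If both pairs are good, the two messages determine $a$ up to an element of $2^{-t}K$. Let $\psi$ be the value of $G$ at one point of $\mathcal S$ compatible with the messages, and let $\psi=0$ if a special symbol occurs. By (ii),

$$\mathbb E|\psi-G(a)|\le\eta+6B\eta\le0.07/s .$$

The advantage of $\psi$ is therefore at least that of $h(x)$ minus $0.19/s$. Finally, $r_1,r_2$ are independent of $(v_1,v_2,d)$, so we may fix them without decreasing the advantage. The result is the required $Q$-test. □

## 6 Conclusions

The hardness of training three sigmoid nodes does not come from a condition on the output node, from the demand for a perfect fit, or from a prescribed topology. It persists when the learner may build any network with $n^c$ nodes and only has to beat guessing by $n^{-c}$. Constructive learning therefore gives no worst-case guarantee within this size.

The result has limits. The reduction is randomized, the exponent $c$ is very small, and the consistent 3-node network uses exponentially fine distinctions between weighted sums.

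Our construction also cannot reach linear size. In the satisfiable case its examples are separated by a quadratic polynomial. Linear programming finds such a polynomial, and by (4) it can be realized with $2n+2$ hidden nodes. It remains open whether every training set generated by three sigmoid nodes can be fitted efficiently by a network of size polynomial in $n$.
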